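\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{quest}[thm]{Question}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bG}{\overline{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\SV}{\operatorname{SV}}

\title[Typical periodicity in non-alternating games]{When is optimal play typically periodic in non-alternating mean payoff games?}
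\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the non-alternating mean payoff games of T.~Meyerovitch and A.~Young, one player reveals an infinite walk in a graph, and the other answers with a walk in a second graph. We ask whether optimal play is periodic for a typical score when both graphs are irreducible. Among scores of summable variation, and among little Lipschitz scores, an open dense set has a unique optimal measure, which is periodic, and an eventually periodic Nash equilibrium. Among Lipschitz scores this fails whenever neither graph is a cycle, so Contreras's theorem does not extend to adversarial ergodic optimization. We also give irreducible games with real edge scores that have no eventually periodic equilibrium, answering a question of Meyerovitch and Young.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns optimal play in the non-alternating mean payoff games, which T.~Meyerovitch and A.~Young introduced in \cite{MY} as a variant of the games of \cite{EM}. Alice announces an infinite walk $(e_t)$ in a finite directed graph $G$. Bob sees all of it and answers with an infinite walk $(f_t)$ in a second graph $H$. He then pays Alice
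\[
\liminf_{n\to\infty}\frac1n\sum_{t<n}P(e_t,f_t),
\]
where $P$ is a given score. The covering radius of a constrained system \cite{EMS} arises from such a game. We also allow the score at time $t$ to depend continuously on the edges that follow. This is the setting of Young's adversarial ergodic optimization \cite{Young}. Scores that depend only on the current pair of edges will be called \emph{edge scores}.

For irreducible graphs and edge scores, a Nash equilibrium exists \cite[Theorem 3.1]{MY}. For primitive graphs and integer edge scores, the value is rational and computable, and optimal play is described by sofic shifts \cite{MY2}. Question 4.6 of \cite{MY} asks whether a game on irreducible graphs always has an equilibrium with an eventually periodic outcome.

When one player has no choices, the game reduces to ergodic optimization on a shift of finite type (see the survey \cite{Jenkinson}). The guiding conjecture of that subject, going back to \cite{HuntOtt,YuanHunt}, is that a \emph{typical} regular function is optimized by a periodic orbit. For edge scores, some cycle is always optimal. Typical periodic optimization was proved in little H\"older spaces by Contreras, Lopes and Thieullen \cite{CLT} (for expanding circle maps), and in the Walters space by Bousch \cite{Bousch}. Contreras \cite{Contreras} settled the much harder Lipschitz case for expanding maps, which include one-sided shifts of finite type. The Lipschitz statement can fail on other shift spaces, even when periodic measures are dense \cite{HJXZ}. We know of no earlier result on typical periodicity in the adversarial setting.

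We settle the two-player problem, for irreducible $G$ and $H$, in the three spaces
\[
\{\text{little Lipschitz}\}\subseteq\{\text{Lipschitz}\}\subseteq\{\text{summable variation}\}.
\]
The answer in the middle space differs from the answer in the other two.

\begin{itemize}
\item In the first and third spaces, optimal play is periodic and stable under perturbation for an open dense set of scores (Theorem~\ref{thm:periodic}). The same holds in any normed space of scores in which locally constant functions are dense and whose norm controls the Bowen norm.
\item If neither graph is a cycle, the Lipschitz space contains a non-empty open set in which Alice's only optimal measure is a coding of a circle rotation. The rotation is irrational except on countably many hyperplanes (Theorem~\ref{thm:aperiodic}). Thus the conclusion of Contreras's theorem holds for the game if and only if one of the players has no choices.
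\end{itemize}

A simplified form of the second construction answers Question 4.6 of \cite{MY} in the negative, for almost every edge score in an open set (Example~\ref{ex:edge}). Sturmian optimal sequences were found earlier, for related problems about max-plus matrices, by Bousch and Mairesse \cite{BM} and by Mairesse and Vuillon \cite{MV}.

Both theorems come from one feature of the game. Alice may have to keep Bob indifferent between several replies, which forces her to use her moves with exact frequencies. These frequencies vary with the score, so a periodic optimum cannot in general be stabilized by penalizing departures from it, as it can for one player. We instead perturb the score until Alice can, at no loss, let the costs of two replies drift so far apart that Bob is willing to switch between them. The two replies then merge into one. After finitely many mergers there is nothing left to balance. In the Lipschitz space this can be blocked by a repulsion between Alice's symbols that acts at every distance and survives all small perturbations.

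Section~\ref{sec:def} defines the game for general scores and collects some elementary estimates. Section~\ref{sec:periodic} proves the positive result. Section~\ref{sec:aperiodic} proves the negative result and gives the example. Section~\ref{sec:open} lists two questions that remain open.

\section{Defining the game and its optimal measures}\label{sec:def}

Graphs are finite and directed, with loops and parallel edges allowed. Our terminology follows \cite{LM}. Throughout, $G$ and $H$ are irreducible and a pair of initial vertices is fixed. We write $|c|$ for the length of a walk $c$, and $C$ for constants that may change from line to line.

Let $q$ be the period of $H$. Bob passes through the $q$ cyclic classes of $H$ in a fixed order, so we may treat his class as part of Alice's position. Let $\bG$ be the irreducible component containing the initial position in the product of $G$ with the $q$-cycle. Let $K$ be its preimage in $G\times H$, and let $\pi:K\to\bG$ be the projection. If $H$ is primitive, then $\bG=G$ and $K=G\times H$. A \emph{lift} of a walk in $\bG$ is a walk in $K$ that projects to it. Irreducibility of $H$ gives a number $D\ge1$ with the following property.
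\begin{itemize}
\item[(L)] Every walk in $\bG$ of length at least $D$ has a lift joining any prescribed vertices over its two endpoints.
\end{itemize}

Let $X$ and $Y$ be the spaces of one-sided infinite walks in $\bG$ and $K$, each with the shift $\sigma$. For a function $P$ on a sequence space, put $S_nP=\sum_{t<n}P\circ\sigma^t$. Let $\var_nP$ be the supremum of $|P(y)-P(y')|$ over sequences with the same first $n$ terms. A \emph{score} is a continuous function $P:Y\to\R$ with finite \emph{Bowen norm}
\[
\|P\|_B=\|P\|_\infty+\sup_{n\ge1}\var_n(S_nP).
\]
The space $\SV$ of scores of \emph{summable variation} has norm $\|P\|_\infty+\sum_{n\ge1}\var_nP$. For $0<\theta<1$, the \emph{Lipschitz} space $\Lip_\theta$ has norm $\|P\|_\infty+|P|_\theta$, where $|P|_\theta=\sup_{n\ge0}\theta^{-n}\var_nP$. The \emph{little Lipschitz} space $\lip_\theta$ is its subspace where $\var_nP=o(\theta^n)$. Each of these norms bounds the Bowen norm up to a constant. Truncation shows that locally constant functions are dense in $\SV$ and in $\lip_\theta$.

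A strategy for Alice is a walk $x\in X$ from the initial vertex. A strategy for Bob assigns to each such $x$ a lift $y\in Y$ from the initial vertex. We call $y$ the \emph{outcome}, and Bob pays Alice $\liminf_n\frac1nS_nP(y)$. A pair of strategies is a \emph{Nash equilibrium} if neither player gains by deviating alone.

Following \cite{Young}, for a shift-invariant probability measure $\mu$ on $X$ we put
\[
\Psi_P(\mu)=\min\Big\{\int P\,d\nu:\ \nu\text{ invariant on }Y,\ \pi_*\nu=\mu\Big\}.
\]
An invariant probability measure $\nu$ on $Y$ is \emph{optimal} if
\[
\int P\,d\nu=\Psi_P(\pi_*\nu)=\sup_\mu\Psi_P(\mu).
\]
The next lemma is the gluing argument of \cite[Theorem 3.1]{MY}.

\begin{lemma}\label{lem:glue}
Let $P$ be a score and let $\varphi:X\to\R$ be continuous. Suppose that for all $x\in X$ and $n\ge1$, some lift $y$ of $x$ satisfies $S_nP(y)\le S_n\varphi(x)+C$. Then Bob has a strategy with $S_nP(y)\le S_n\varphi(x)+O(\sqrt n)$, uniformly in $x$. Moreover, $\Psi_P(\mu)\le\int\varphi\,d\mu$ for every invariant $\mu$.
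\end{lemma}

\begin{proof}
For each finite walk $c$, fix a lift that minimizes the maximum of $S_{|c|}P$ over its infinite extensions. Cut $x$ into blocks of lengths $1,2,3,\dots$, each preceded by a gap of length $D$. Use the fixed lifts over the blocks and (L) over the gaps. Since $\|P\|_B<\infty$, each complete block and its gap contribute a bounded error. There are $O(\sqrt n)$ blocks before time $n$, and the last has length $O(\sqrt n)$.

Now let $x$ have law $\mu$, and construct $y$ as a Borel function of $x$ in this way. Any weak limit of the Ces\`aro averages of the laws of $\sigma^ty$ is an invariant lift $\nu$ of $\mu$ with $\int P\,d\nu\le\int\varphi\,d\mu$.
\end{proof}

Let $P$ be locally constant. We always extend periodic walks to negative times. For a periodic $x\in X$, let $\lambda_P(x)$ be the least mean of $P$ along a periodic lift of $x$. It is a minimum cycle mean in a finite graph, and we call the periodic lifts attaining it \emph{best replies}. Put $V(P)=\sup_x\lambda_P(x)$, and call a periodic $x$ \emph{optimal} if it attains this supremum.

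Passing to higher block graphs of $\bG$ and $K$ turns any locally constant score into an edge score, and preserves (L) with a larger $D$. For an edge score, the \emph{cost} of a finite walk in $K$ is the sum of the scores of its edges. Let $W_P(c)$ be the least cost of a lift of $c$, and let $M_P(c)_{uu'}$ be the least cost of a lift from $u$ to $u'$. Concatenation of walks corresponds to the min-plus product of these matrices. Part (c) below is well known; compare \cite{Gaubert,MY2}.

\begin{lemma}\label{lem:basic}
Let $P$ be an edge score. With $C$ depending only on the graphs and on a bound for $\|P\|_\infty$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $W_P(c)\le V(P)|c|+C$ for every walk $c$ in $\bG$.
\item $W_P(c)\ge V(P)|c|-C$ for every subwalk $c$ of an optimal periodic walk.
\item If $P$ is rational-valued, then an optimal periodic walk exists.
\end{enumerate}
\end{lemma}

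\begin{proof}
(a) Extend $c$ to a closed walk $cc'$ with $|c'|$ bounded. Every periodic lift of $(cc')^\infty$ has mean at least $(W_P(c)-C)/|cc'|$, so this number is at most $V(P)$.

(b) Write a long period of the optimal walk as $cc_1c_2c_3$ with $|c_1|=|c_3|=D$. Joining cheapest lifts of $c$ and $c_2$ by (L) gives
\[
V(P)|cc_1c_2c_3|\le W_P(c)+W_P(c_2)+C.
\]
Now apply (a) to $c_2$.

(c) For a walk $c$ from the initial vertex, record its endpoint and, for each vertex over that endpoint, the least cost of a lift ending there minus $W_P(c)$. By (L) and rationality, only finitely many records occur. A record and the next edge determine the next record and the increment of $W_P$. Thus $W_P(c)$ is the weight of a path in a finite weighted graph. For periodic $x$, the number $\lambda_P(x)$ is the growth rate of $W_P$ along $x$, and this rate is unaffected by a finite prefix. A cycle of greatest mean in the graph of records therefore gives an optimal periodic walk.
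\end{proof}

\section{Periodic equilibria for typical scores}\label{sec:periodic}

This section is devoted to the following theorem.

\begin{thm}\label{thm:periodic}
Let $G$ and $H$ be irreducible. Let $\cF$ be a normed space of scores that contains the locally constant functions as a dense subspace, and suppose that $\|\cdot\|_B\le C\|\cdot\|_\cF$. Then there is an open dense set of $P\in\cF$ for which:
\begin{enumerate}[label=(\alph*)]
\item there is exactly one optimal measure, and it is carried by a periodic orbit $\Gamma\subseteq Y$;
\item the game has a Nash equilibrium whose outcome eventually follows $\Gamma$;
\item the orbit $\Gamma$ is the same for all scores near $P$.
\end{enumerate}
In particular, this applies to $\cF=\SV$ and to $\cF=\lip_\theta$.
\end{thm}

The proof minimizes the number of essentially different best replies.

\begin{definition}
Let $P$ be locally constant and let $x$ be periodic. Two best replies $y,y'$ to $x$ are \emph{linked} if, for every $n$, some best reply coincides with $y$ on a time interval of length $n$ and with $y'$ on another such interval. The classes of the equivalence relation generated by linking are the \emph{tracks} of $(P,x)$.
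\end{definition}

This definition is unaffected by passing to higher block graphs. For an edge score, two best replies that visit the same vertex at the same time are linked. Indeed, they meet once in every common period, and a lift that alternates between them at these meetings is again a best reply. In particular, there are finitely many tracks. Their number is the ultimate rank, in the sense of \cite{GIMM}, of the matrix of a period of $x$.

For the rest of the section, fix a non-empty open set $\cO\subseteq\cF$. Consider all pairs consisting of a rational-valued locally constant score in $\cO$ and an optimal periodic walk for it. Such pairs exist by Lemma~\ref{lem:basic}(c). Choose one with the \emph{least possible number $r$ of tracks}, and call its score $P$.

After recoding, $P$ is an edge score and the optimal walk is $o^\infty$, where $o$ is a simple cycle based at a vertex $v$. Translating $\cO$ by a rational constant, we may assume that $V(P)=0$. Call the edges of $\bG$ outside $o$ \emph{defects}, and let $d(c)$ count the defects in $c$. Subtract a small rational $s>0$ from the score of every edge over a defect, and keep the name $P$. The score remains in $\cO$, and $o^\infty$ remains optimal with the same tracks. Lemma~\ref{lem:basic}(a), applied before the subtraction, gives
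\begin{equation}\label{eq:penalty}
W_P(c)\le C-s\,d(c)\qquad\text{for every walk }c.
\end{equation}

Closed walks in the subgraph $\pi^{-1}(o)$ have non-negative cost. Let $Z$ be the union of those of cost zero. It is a disjoint union of irreducible graphs. Every closed walk in $Z$ has cost zero: each of its edges has a return path in $Z$ of opposite cost, and these paths form a closed walk of the opposite total cost.

The main step is the following.

\begin{prop}\label{prop:irreducible}
The graph $Z$ is irreducible.
\end{prop}

Until this proposition is proved, suppose that $Z$ has at least two components, and let $Z_1$ be one of them. Let $P_\eps$ be obtained from $P$ by adding $\eps$ on the edges of $Z_1$. Here $\eps>0$ is rational and small, so that $P_\eps\in\cO$. Write $M_\eps=M_{P_\eps}$ and $V_\eps=V(P_\eps)\ge0$.

\begin{lemma}\label{lem:gate}
There are a power $a$ of $o$ and a set $I$ of $r$ vertices over $v$ such that the following hold for all sufficiently small $\eps$.
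\begin{enumerate}[label=(\alph*)]
\item Between any two vertices over $v$, some $P_\eps$-cheapest lift of $aa$ has its midpoint in $I$.
\item For $i\in I$, the entry $M_\eps(a)_{ii}$ is either $0$ or $\eps|a|$, and both values occur.
\item The identity is the only permutation $\tau$ of $I$ that minimizes $\sum_iM_\eps(a)_{i\tau(i)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n\ge D$, the entries of $M_P(o^n)$ are bounded below because $\pi^{-1}(o)$ has no negative cycle. They are bounded above because, by (L), a lift can spend all but $2D$ steps on a cycle of $Z$. They also have a common denominator, so these matrices form a finite semigroup. Hence there is a power $b$ of $o$ and a finite-valued matrix $E$ with $M_P(b^k)=E$ for all $k\ge1$.

A vertex $u$ over $v$ belongs to $Z$ exactly when $E_{uu}=0$. On these vertices, $E_{uu'}+E_{u'u}=0$ defines an equivalence relation. The positions of a best reply to $o^\infty$ at times in $|b|\Z$ all lie in one class. Every class arises this way, and linked replies give the same class.

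Conversely, suppose two best replies are at equivalent vertices $u,u'$ at time $0$. Let $n\in|b|\N$ be a common period. Going from $u$ to $u'$ in $n$ steps and back in $n$ steps, at total cost zero, gives a best reply that meets both. Thus the classes correspond to the $r$ tracks. Let $I$ be a set of representatives.

Let $N$ be the number of vertices over $v$, and put $a=b^N$. For small $\eps$, a $P_\eps$-cheapest lift of $a$ or $aa$ with given endpoints is also $P$-cheapest. In particular, such a lift of $a$ from $i$ to $i$ stays in the component of $Z$ containing $i$. Every component meets $I$, which gives (b). The representatives are inequivalent, so $\sum_iE_{i\tau(i)}>0$ for $\tau\ne\mathrm{id}$. This gives (c).

For (a), take a $P_\eps$-cheapest lift of $aa$, and let $u_0,\dots,u_{2N}$ be its positions at multiples of $|b|$. If $u_j=u_k$ and $0<k-j<2N$, the piece between them has $P$-cost zero, since deleting it cannot bring the cost below $E_{u_0u_{2N}}$. Such a piece exists, so some $u_j$ lies in $Z$. Choose one, outside $Z_1$ if possible, and call it $u$.

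Erase closed pieces before and after this visit to $u$ until at most $N-1$ blocks of length $|b|$ remain on each side. Each erased piece has $P$-cost zero. (If it is the whole walk, its cost is $E_{uu}=0$.) So it lies in one component of $Z$. Let $i\in I$ be equivalent to $u$. At $u$, insert a closed walk of $P$-cost zero that restores the original length and visits $i$ at the midpoint of the whole lift. This is possible because at least one block is missing on each side and $E_{ui}+E_{iu}=0$. By the choice of $u$, the inserted walk has no greater $P_\eps$-cost per edge than any erased piece. The new lift is therefore also cheapest.
\end{proof}

A \emph{gate} of a periodic walk $x$ is a time $t$ such that $x$ reads $aa$ between times $t-|a|$ and $t+|a|$. In the next lemma, costs, replies and tracks refer to $P_\eps$.

\begin{lemma}\label{lem:tracks}
Let $x$ be a periodic walk.
\begin{enumerate}[label=(\alph*)]
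\item Let $T$ be a periodic set of gates at mutual distances at least $|a|$. Any periodic lift can be changed, without increasing its mean, into a periodic lift that visits $I$ at all times in $T$. A best reply remains in its track.
\item If $x$ is optimal, then at each gate every vertex of $I$ is visited by a best reply, and this gives a bijection between $I$ and the tracks.
\item Let $x$ be optimal, and let $c$ be its subwalk between two gates at distance at least $|a|$. The permutation of $I$ that matches vertices of the same track at these gates is the unique minimizer of $\sum_iM_\eps(c)_{i\tau(i)}$. In particular, it depends only on $c$, and we denote it by $\tau_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $n>2|a|$ be a common period of the lift and $T$. Apply Lemma~\ref{lem:gate}(a) to one residue class of $T$ modulo $n$ at a time. Each step preserves the positions at the other times in $T$, and produces a lift that meets the previous one.

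(b) By (a), every track visits $I$ at the gate. Different tracks cannot visit the same vertex there. By the minimality of $r$, there are at least $r=|I|$ tracks.

(c) Let $t<t'$ be the gates and let $\tau$ be the matching. By (a) and (b), there are best replies $y^i$, for $i\in I$, that visit $i$ at time $t$ and $\tau(i)$ at time $t'$. Let $n>t'-t$ be a common period. Suppose that some $\tau'\ne\tau$ has no larger sum. Over the intervals $[t,t']+n\Z$, replace the pieces of the $y^i$ by cheapest lifts realizing $\tau'$. This produces $r$ periodic lifts whose means add up to at most $rV_\eps$, so all of them are best replies. One of them meets two different tracks, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:irreducible}]
We construct a rational score in $\cO$ with an optimal periodic walk that has fewer than $r$ tracks.

\emph{Step 1: the shape of an optimal walk.}
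Let $x$ be an optimal periodic walk for $P_\eps$. It has a defect. Otherwise Lemma~\ref{lem:tracks} and Lemma~\ref{lem:gate}(c) would give, for each $i\in I$, a best reply returning to $i$ every $|a|$ steps. A best reply is cheapest between any two of its positions, so we would have $M_\eps(a)_{ii}=|a|V_\eps$ for all $i$. This contradicts Lemma~\ref{lem:gate}(b).

By Lemma~\ref{lem:basic}(b) and \eqref{eq:penalty}, every subwalk $c$ of $x$ satisfies
\[
-C\le W_{P_\eps}(c)\le C-s\,d(c)+\eps|c|.
\]
Thus subwalks of length at most $1/\eps$ contain at most $d_0$ defects, where the integer $d_0$ does not depend on $\eps$. Put $\ell_0=(d_0+1)(11|a|+1)$ and take $\eps<1/\ell_0$. Then every subwalk of length $\ell_0$ contains $11|a|$ consecutive edges of $o$.

Call a maximal interval without defects a \emph{run}, and call it \emph{long} if its length is at least $10|a|$. The intervals between consecutive long runs are \emph{clusters}. Clusters are shorter than $\ell_0$, and some run has length at least $11|a|$.

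In each long run, select the first gate and all later gates of that run whose distance from it is a multiple of $|a|$. The selected gates cut $x$ into \emph{factors}, each of which begins and ends with $a$. A factor either equals $a$, or consists of a cluster and at most $2|a|$ further edges on each side. Choose a period
\[
w=c_1c_2\cdots c_n
\]
of $x$, written as a product of factors, such that $c_1=a$ lies in a run of length at least $11|a|$. Replacing $w$ by a power, we may assume that the shift by $|w|$ fixes every track.

\emph{Step 2: making a change of track cheap.}
Number the tracks $1,\dots,r$. At each selected gate, label the vertices of $I$ by their tracks. Let $B_k(i,i')$ be the least $P_\eps$-cost of a lift of $c_k$ from label $i$ to label $i'$, minus $|c_k|V_\eps$. By Lemma~\ref{lem:tracks}(a),
\begin{equation}\label{eq:zero}
\sum_{k=1}^nB_k(i,i)=0\qquad\text{for every }i.
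\end{equation}
Put $\delta(i)=B_1(i,i)$. By Lemma~\ref{lem:gate}(c), the labels agree at the two ends of any factor $a$. By Lemma~\ref{lem:gate}(b), the function $\delta$ takes exactly two values, which differ by $\eps|a|$.

For $j\ge0$, consider the closed walk
\[
w_j=w\,(c_1w)^j\,(c_2\cdots c_n)^j.
\]
It is obtained from $w^{2j+1}$ by lengthening $j$ runs and shortening $j$ others, all of which stay long. The junctions of its factors are gates and inherit their labels.

For a factor of $w_j$, let $\phi(i)$ be the sum of the diagonal entries $B_l(i,i)$ of all factors preceding it in $w_j$. By \eqref{eq:zero}, the sum over the whole of $w_j$ is zero. At the copies of $c_k$, the function $\phi$ takes exactly the values
\begin{equation}\label{eq:heights}
\phi(i)=\sum_{l<k}B_l(i,i)+h\,\delta(i),\qquad h=0,1,\dots,j.
\end{equation}
Define the \emph{excess} of passing from label $i$ to label $i'$ in such a copy to be
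\[
B_k(i,i')-B_k(i',i')+\phi(i)-\phi(i').
\]
It vanishes when $i=i'$. Consider a periodic lift of $w_j^\infty$ that visits $I$ at all junctions and is cheapest between them. Over a period divisible by $|w_j|$, its excesses telescope to its cost minus $V_\eps$ times its length. By Lemma~\ref{lem:tracks}(a), such lifts suffice to compute $\lambda_{P_\eps}(w_j^\infty)$.

For $i\ne i'$, let $\Delta_j(i,i')$ be the least excess of passing from $i$ to $i'$ in any factor of $w_j$. We view $\Delta_j$ as a weighting of the complete directed graph on the labels, without loops. Any cycle in this graph is realized by a periodic lift that changes label once in each copy of $w_j$. Hence $w_j^\infty$ is optimal if and only if $\Delta_j$ has no negative cycle. By \eqref{eq:heights},
\[
\Delta_j(i,i')=\Delta_0(i,i')-j\max\{\delta(i')-\delta(i),0\}.
\]
There is no negative cycle for $j=0$. Since $\delta$ is not constant, there is a negative cycle of length two for all large $j$. Let $j$ be the largest index with no negative cycle, and put $x'=w_j^\infty$. Then $x'$ is optimal. Some simple cycle is negative for $\Delta_{j+1}$, so its $\Delta_j$-weight is less than $r|a|\eps$. It gives a periodic lift $y^*$ of $x'$ that changes label and has total excess less than $r|a|\eps$ in one of its periods.

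Along the consecutive factors $a$ of one run, the excess of a given change of label is an affine function of the position. So it is least at the first or last of them. We may therefore assume that each change of label of $y^*$ occurs in a factor lying within distance $3|a|$ of a cluster.

\emph{Step 3: merging two tracks.}
Choose one such factor $c$. Over it, $y^*$ goes from a vertex $u\in I$ to a vertex $u'\in I$ with $u'\ne\tau_c(u)$. Let $\xi$ be the subwalk of $x'$ consisting of the nearby cluster and $10|a|$ edges on each side. Mark the interval of $\xi$ occupied by this factor.

Every occurrence of $\xi$ in $x'$ surrounds a cluster in the same way. Distinct occurrences therefore have disjoint marked intervals, and the ends of each marked interval are gates. By Lemma~\ref{lem:tracks}(b) and (c), at \emph{every} occurrence, the vertex $u$ at the left end and the vertex $u'$ at the right end lie on different tracks of $(P_\eps,x')$.

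Let $\chi(y)=1$ if $y$ begins with a lift of $\xi$ that visits $u$ and $u'$ at the two ends of the marked interval, and let $\chi(y)=0$ otherwise. Then $\chi$ vanishes along all $P_\eps$-best replies to $x'$, but not along $y^*$. Put
\[
\kappa=\min_y\frac{\text{mean of }P_\eps-V_\eps\text{ along }y}{\text{mean of }\chi\text{ along }y},
\]
where $y$ runs over the periodic lifts of $x'$ with positive denominator. The minimum is attained and rational. Indeed, after recoding, these lifts are closed walks in a finite graph, and they decompose into simple cycles, all with non-negative numerator. The lift $y^*$ shows that $0\le\kappa\le r|a|\eps$.

Let $P'=P_\eps-\kappa\chi$. Since $|\xi|\le\ell_0+20|a|$, the function $\chi$ belongs to a finite set that does not depend on $\eps$. Hence $P'\in\cO$ for small $\eps$. Also
\[
\lambda_{P'}(x')=V_\eps\ge V(P'),
\]
so $x'$ is optimal for $P'$. The old best replies are still best replies, and linked ones are still linked. Any other best reply $y$ passes from $u$ to $u'$ across some marked interval, and there is at least one such $y$ by the choice of $\kappa$.

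At the two ends of that interval, $y$ meets old best replies from two different tracks. These times, and their translates by periods of $x'$, are not interior to any marked interval. So alternating between $y$ and either old reply at these meetings preserves the mean of $P'$, and $y$ is linked to both. Thus every track of $(P',x')$ contains an old track, and one of them contains two. There are at most $r-1$ tracks, contrary to the choice of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
It suffices to find a non-empty open subset of $\cO$ on which (a) and (b) hold with a fixed orbit. Choose a simple cycle $\gamma$ in $Z$, with periodic orbit $\Gamma$. For a finite walk $p$ in $K$, let $e(p)$ count its edges outside $\gamma$.

We claim that every walk $c$ in $\bG$ has a $P$-cheapest lift $p$ with
\begin{equation}\label{eq:few}
e(p)\le C(d(c)+1).
\end{equation}
Take any cheapest lift and consider its piece over one of the at most $d(c)+1$ runs of $c$. This piece is cheapest for its endpoints, so by (L) its cost is at most $C$. Decompose it into simple cycles and a simple path. The cycles not contained in $Z$ have costs bounded away from zero. Hence the piece consists of boundedly many walks in $Z$ and boundedly many other edges.

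Since $Z$ is irreducible, any walk in $Z$ can be replaced by one with the same endpoints and length that follows $\gamma$ for all but boundedly many steps. The replacement has the same cost, because closed walks in $Z$ have cost zero. It has the same projection, because $o$ is a simple cycle. This proves \eqref{eq:few}.

For a score $g$, let $\bar g$ be its mean on $\Gamma$. Suppose $y$ begins with a walk $p$ of length $n$. Splitting $p$ into its maximal pieces along $\gamma$ gives
\begin{equation}\label{eq:perturb}
|S_ng(y)-n\bar g|\le C\|g\|_B\,(e(p)+1).
\end{equation}
Let $P^*$ be obtained from $P$ by adding a small $\eta>0$ on every edge outside $\gamma$. Let $R=P^*+g$, where $\|g\|_\cF$ is small compared with $\eta$. These scores $R$ fill an open subset of $\cO$. By \eqref{eq:penalty}, \eqref{eq:few} and \eqref{eq:perturb}, every $x$ beginning with a walk $c$ of length $n$ has a lift $y$ with
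\begin{equation}\label{eq:upper}
S_nR(y)\le n\bar g-\tfrac s2\,d(c)+C.
\end{equation}
Walks in $\pi^{-1}(o)$ have $P$-cost at least $-C$. So if $y$ stays in $\pi^{-1}(o)$ and begins with a walk $p$ of length $n$, then
\begin{equation}\label{eq:lower}
S_nR(y)\ge n\bar g+\tfrac\eta2\,e(p)-C.
\end{equation}

By \eqref{eq:upper} and Lemma~\ref{lem:glue}, we have $\Psi_R(\mu)<\bar g$ unless $\mu$ is the invariant measure on the orbit of $o^\infty$. By \eqref{eq:lower}, every invariant lift $\nu$ of that measure has $\int R\,d\nu\ge\bar g$, with equality exactly for the measure on $\Gamma$. This proves (a).

For (b), let Alice walk to $o$ and stay there. By \eqref{eq:lower}, she receives at least $\bar g$. Let Bob answer this walk by joining $\gamma$ and staying there, and answer every other walk as in Lemma~\ref{lem:glue}. He then never pays more than $\bar g$, so these strategies form a Nash equilibrium.
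\end{proof}

\section{Aperiodic equilibria for Lipschitz scores}\label{sec:aperiodic}

We now show that the density hypothesis in Theorem~\ref{thm:periodic} cannot be dropped.

\begin{thm}\label{thm:aperiodic}
Let $G$ and $H$ be irreducible graphs, neither of which is a cycle, and let $0<\theta<1$. There are a non-empty open set $\cU\subseteq\Lip_\theta$ and countably many closed hyperplanes such that, for every $P\in\cU$ outside these hyperplanes:
\begin{enumerate}[label=(\alph*)]
\item $\Psi_P$ has a unique maximizer, which is the image of an irrational Sturmian measure under a substitution of constant length, averaged over shifts;
\item the game has Nash equilibria, but none has an eventually periodic outcome.
\end{enumerate}
In particular, the scores with a periodic optimal measure form a meagre subset of $\cU$.
\end{thm}

\begin{remark}
If $H$ is a cycle, the optimal measures are the $P$-maximizing measures on $Y$. If $G$ is a cycle, they are the $P$-minimizing measures. In both cases, an open dense subset of $\Lip_\theta$ has a unique optimal measure, which is periodic \cite{Contreras}. So the hypothesis that neither graph is a cycle is necessary.
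\end{remark}

Let $\Omega$ be the one-sided full shift on $\{0,1\}$, and fix $0<\vartheta<1$. A \emph{mechanical sequence} of slope $\rho\in[0,1]$ is one of the form
\[
z_k=\lfloor(k+1)\rho+\omega\rfloor-\lfloor k\rho+\omega\rfloor.
\]
The \emph{Sturmian measure} $m_\rho$ is its law when $\omega$ is uniform in $\R/\Z$. For rational $\rho$, these sequences form one periodic orbit. For irrational $\rho$, the measure $m_\rho$ has no atoms.

\begin{lemma}\label{lem:discrepancy}
There is $C=C(\vartheta)$ such that, for every $f:\Omega\to\R$ with $|f|_\vartheta<\infty$ and every mechanical sequence $z$ of slope $\rho$,
\[
\Big|\int f\,dm_\rho-\int f\,dm_{\rho'}\Big|\le C|f|_\vartheta|\rho-\rho'|,
\qquad
\Big|S_nf(z)-n\int f\,dm_\rho\Big|\le C|f|_\vartheta .
\]
\end{lemma}

\begin{proof}
Up to a constant, $f=\sum_{k\ge1}f_k$, where $f_k$ depends on the first $k$ symbols and $\|f_k\|_\infty\le|f|_\vartheta\vartheta^{k-1}$. The first $k$ symbols for the slopes $\rho$ and $\rho'$ differ on a set of $\omega$ of measure at most $k^2|\rho-\rho'|$. Summing over $k$ gives the first bound.

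As a function of $\omega$, each $f_k$ is a right-continuous step function with jumps only at the points $-j\rho$, for $0\le j\le k$. It therefore equals its mean plus
\[
\sum_{j=1}^kc_j\big(\{\omega+j\rho\}-\{\omega\}\big),\qquad |c_j|\le2\|f_k\|_\infty,
\]
where braces denote fractional parts. The sums of the $j$th bracket along the rotation telescope and are bounded by $j$. Summing over $j$ and $k$ gives the second bound.
\end{proof}

Put $\Phi(z)=\sum_{k\ge1}\vartheta^kz_0z_k$. It is classical that mechanical sequences minimize such a convex repulsion at fixed density \cite{Hubbard}. We need this to persist on a whole Lipschitz neighbourhood. The proof uses the exchange of maxima and minima from Aubry--Mather theory \cite{ALD}, and the least minimizer of Caffarelli and de la Llave \cite{CdlL}.

\begin{lemma}\label{lem:sturm}
Suppose that $|g|_\vartheta<(1-\vartheta)^3/4$. If $m\ne m_\rho$ is an invariant probability measure on $\Omega$ with $\int z_0\,dm=\rho$, then
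\[
\int(\Phi+g)\,dm>\int(\Phi+g)\,dm_\rho.
\]
\end{lemma}

\begin{proof}
First take $\rho=p/n$ with $0<p<n$. A \emph{height} is a function $h:\Z\to\Z$ with $h_{i+n}=h_i+p$ and $z_i:=h_{i+1}-h_i\in\{0,1\}$. Its energy is $\mathcal E(h)=S_n(\Phi+g)(z)$. Heights are closed under pointwise maximum $\vee$ and minimum $\wedge$. We claim that
\begin{equation}\label{eq:submod}
\mathcal E(h\vee h')+\mathcal E(h\wedge h')\le\mathcal E(h)+\mathcal E(h').
\end{equation}

Let $\mathbf 1_i$ be the indicator of $i+n\Z$. The function $h+\mathbf 1_i$ is a height exactly when $z_{i-1}z_i=01$, and the addition changes these symbols to $10$. Suppose that $h+\mathbf 1_i$ and $h+\mathbf 1_j$ are distinct heights. Then the distance $l$ between $i$ and $j$ modulo $n$ is at least $2$. Consider
\begin{equation}\label{eq:mixed}
\mathcal E(h+\mathbf 1_i+\mathbf 1_j)-\mathcal E(h+\mathbf 1_i)-\mathcal E(h+\mathbf 1_j)+\mathcal E(h).
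\end{equation}
The contribution of $\Phi$ is
\[
\sum_{k\equiv j-i\ (\mathrm{mod}\ n)}\big(2\vartheta^{|k|}-\vartheta^{|k+1|}-\vartheta^{|k-1|}\big)\le-(1-\vartheta)^2\vartheta^{l-1}.
\]
For $0\le t<n$, let $k$ be the larger of the residues of $i-t$ and $j-t$ in $\{0,\dots,n-1\}$. One of the two changes leaves the first $k-1$ symbols of $\sigma^tz$ intact, so $g\circ\sigma^t$ contributes at most $2|g|_\vartheta\vartheta^{k-1}$. We have $k\ge l$, and each $k$ arises from at most two values of $t$. Hence $g$ contributes at most $4|g|_\vartheta\vartheta^{l-1}/(1-\vartheta)$, and \eqref{eq:mixed} is negative.

If $h\le h'$ are distinct heights, choose $i$ minimizing $h_i-i\rho$ subject to $h_i<h'_i$. Then $z_{i-1}z_i=01$, since otherwise a neighbour of $i$ would be a better choice. So one can pass from $h$ to $h'$ by adding functions $\mathbf 1_i$ one at a time. For arbitrary $h,h'$, take such chains from $h\wedge h'$ to $h$ and to $h'$. They use disjoint residue classes. Summing \eqref{eq:mixed} over the grid of their pairwise maxima gives \eqref{eq:submod}.

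By \eqref{eq:submod}, the heights of least energy are closed under $\wedge$. Let $h$ be the least of them that satisfies $h_i\ge i\rho$ for all $i$. For any $k\in\Z$, the function $i\mapsto h_{i+k}-\lfloor k\rho\rfloor$ is another such minimizer. Hence $h_{i+k}-h_i>k\rho-1$, and any two of the numbers $h_i-i\rho$ differ by less than $1$. If $\omega$ is the largest of them, then $h_i=\lfloor i\rho+\omega\rfloor$. Thus a mechanical sequence has least energy.

This proves the non-strict inequality for periodic measures, the densities $0$ and $1$ being trivial. Periodic measures are dense among invariant measures, and $m_\rho$ is continuous in $\rho$, so it holds for all $m$. Finally, suppose equality held for some $m\ne m_\rho$. Add to $g$ a small locally constant function whose integral is smaller for $m$ than for $m_\rho$. This preserves the hypothesis and violates the non-strict inequality.
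\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aperiodic}]
We embed a full shift in Alice's walks and give Bob two replies to it.

Since $\bG$ is not a cycle, it has two distinct first-return loops $\alpha,\beta$ at the initial vertex. For $k\ge2$, put
\[
u_0=\alpha^k\beta\alpha\beta\beta,\qquad u_1=\alpha^k\beta\beta\alpha\beta.
\]
These \emph{blocks} have a common length $\ell$, which is a multiple of the period of $H$. In a concatenation of blocks, a block can begin only at a multiple of $\ell$. Since $H$ is not a cycle, for large $k$ it has two distinct closed walks $w_0,w_1$ of length $\ell$ at its initial vertex. For $z\in\Omega$ and $i\in\{0,1\}$, define
\[
\iota(z)=u_{z_0}u_{z_1}\cdots\in X,\qquad \iota_i(z)=(\iota(z),w_i^\infty)\in Y.
\]
Put $\vartheta=\theta^\ell$. To a score $P$ we attach the functions $f_i=(S_\ell P)\circ\iota_i$ on $\Omega$. This is a bounded linear operation between the Lipschitz spaces.

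The $2\ell$ compact sets $\sigma^t\iota_i(\Omega)$, for $0\le t<\ell$ and $i\in\{0,1\}$, are disjoint. The maps $\iota_i$ are bi-Lipschitz. By Lipschitz extension, for any $A>0$ there is $P_0\in\Lip_\theta$ whose attached functions are
\[
-\Phi(z)+A(2i-1)(2z_0-1).
\]
Let $\mathsf a:X\to\{0,1\}$ vanish exactly when the first $2\ell$ edges occur in some $\iota(z)$. Let $\mathsf b:Y\to\{0,1\}$ vanish exactly when the first $2\ell$ edges occur in some $\iota_i(z)$. We take $\cU$ to consist of the scores
\[
P=\widetilde P+L\,\mathsf b-L'\,\mathsf a\circ\pi,
\]
where $\widetilde P$ ranges over a small open ball around $P_0$. We choose $A$ first, then the ball, then $L$, then $L'$. The functions $f_i$ attached to $P$ and to $\widetilde P$ coincide. Below, $C$ is uniform over the ball and independent of $L$ and $L'$.

Put $F_i(\rho)=\int f_i\,dm_\rho$. By Lemma~\ref{lem:discrepancy}, if $A$ is large and the ball is small, then $F_0$ is strictly decreasing, $F_1$ is strictly increasing, and they cross at a point $\rho(P)\in(0,1)$. Write $\ell\lambda$ for their common value there. Lemma~\ref{lem:sturm}, applied to each $-f_i$ with its term in $z_0$ removed, gives for every invariant $m$
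\begin{equation}\label{eq:two}
\min_i\int f_i\,dm\le\ell\lambda,\qquad\text{with equality only if }m=m_{\rho(P)}.
\end{equation}

We first show that Alice can secure $\lambda$. Let $z$ be mechanical of slope $\rho(P)$, let $y$ be any lift of a shift of $\iota(z)$, and put $N=S_n\mathsf b(y)$. The times before $n$ at which $\mathsf b$ vanishes form at most $N+1$ intervals. On the complete blocks within each interval, $y$ follows a single one of the two lifts $\iota_i(z)$. Lemma~\ref{lem:discrepancy} and the bound on $\|\widetilde P\|_B$ give $S_n\widetilde P(y)\ge n\lambda-C(N+1)$. Taking $L\ge C$, we obtain
\begin{equation}\label{eq:alice}
S_nP(y)\ge n\lambda-C.
\end{equation}

Next let $x\in X$ be arbitrary, and put $N=S_n\mathsf a(x)$. All but $C(N+1)$ of its first $n$ edges are covered by at most $N+1$ concatenations of blocks, which we may take to be at least $D$ apart. Apply \eqref{eq:two} to the periodic repetition of one such concatenation. It shows that, for one of the two lifts, the sum of $\widetilde P$ over the concatenation is at most $\lambda$ times its length plus $C$. Join these lifts by (L). The resulting lift $y$ satisfies
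\[
S_nP(y)\le n\lambda+C(1+L)(N+1)-L'N.
\]
Take $L'=C(1+L)+1$. By Lemma~\ref{lem:glue}, Bob has a strategy that never pays more than $\lambda$, and
\begin{equation}\label{eq:bob}
\Psi_P(\mu)\le\lambda-\int\mathsf a\,d\mu.
\end{equation}
Together with \eqref{eq:alice}, this gives a Nash equilibrium with payoff $\lambda$.

For an invariant $m$ on $\Omega$, write $\widehat m=\frac1\ell\sum_{t<\ell}(\sigma^t\iota)_*m$. By \eqref{eq:alice} and \eqref{eq:bob}, the measure $\widehat m_{\rho(P)}$ maximizes $\Psi_P$, with value $\lambda$. Any maximizer $\mu$ has $\int\mathsf a\,d\mu=0$, and hence $\mu=\widehat m$ for some invariant $m$. The two lifts $\iota_i$ show that $\ell\Psi_P(\widehat m)\le\min_i\int f_i\,dm$. So \eqref{eq:two} forces $m=m_{\rho(P)}$.

For each rational $\rho$, the equation $F_0(\rho)=F_1(\rho)$ says that $P$ has equal integrals for two fixed, distinct measures. It therefore defines a closed hyperplane. Outside these hyperplanes, $\rho(P)$ is irrational, which proves (a).

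For such $P$, suppose that Alice's walk is eventually periodic, with periodic measure $\mu$. Then $\Psi_P(\mu)<\lambda$, so some ergodic lift of $\mu$ gives $P$ an integral less than $\lambda$. By (L), Bob can eventually follow a suitable shift of a generic point of that lift, and pay less than $\lambda$. Since Alice can secure $\lambda$, her walk is not part of an equilibrium. This proves (b).
\end{proof}

\begin{example}\label{ex:edge}
Among edge scores, no repulsion is needed. The following irreducible version of \cite[Example 4.7]{MY} answers \cite[Question 4.6]{MY}.

Let $G$ have one vertex and two loops, named $0$ and $1$. Let $H$ have vertices $0,1$ and all four edges $ij$. Let $P$ be any edge score whose eight values are within $1/10$ of
\[
P_*(z,ij)=\begin{cases}(2i-1)(2z-1)&\text{if }i=j,\\ 10&\text{if }i\ne j.\end{cases}
\]
Put $F_i(\rho)=(1-\rho)P(0,ii)+\rho P(1,ii)$. Then $F_0$ is strictly decreasing and $F_1$ is strictly increasing. They take a common value $\lambda$, with $|\lambda|\le1.1$, at
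\[
\rho(P)=\frac{P(0,00)-P(0,11)}{P(0,00)-P(0,11)+P(1,11)-P(1,00)}.
\]
Let Alice play a mechanical sequence of this slope. The number of ones among any $n$ consecutive symbols is within $1$ of $n\rho(P)$. So staying at one vertex for $n$ rounds costs Bob at least $n\lambda-2.2$, while changing vertex costs more than $\lambda+2.2$. Thus Alice secures $\lambda$.

If instead she plays an eventually periodic walk, its frequency $\rho$ of ones is rational, and Bob can pay $\min_iF_i(\rho)$. When $\rho(P)$ is irrational, this is less than $\lambda$. Hence for Lebesgue almost every $P$ in this cube, no Nash equilibrium has an eventually periodic outcome. One such score is obtained by adding $\sqrt2/20$ to $P_*(0,00)$.

In particular, the perturbations in Theorem~\ref{thm:periodic} cannot always be chosen among edge scores, even when the initial score is one.
\end{example}

\section{Open questions about typical scores}\label{sec:open}

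In the open set of Theorem~\ref{thm:aperiodic}, a small change of the score can still make $\rho(P)$ rational. We do not know whether periodicity can be excluded on a whole open set.

\begin{quest}
For irreducible $G$ and $H$, are the scores with a periodic optimal measure dense in $\Lip_\theta$?
\end{quest}

The aperiodic measures found here come from circle rotations and have zero entropy. It is natural to ask how much more complicated typical optimal play can be.

\begin{quest}
For irreducible $G$ and $H$, is there a residual subset of $\Lip_\theta$ on which every optimal measure has zero entropy?
\end{quest}

\end{document}
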